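\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ext}[1]{[\![#1]\!]}
\newcommand{\inte}[1]{(\![#1]\!)}
\newcommand{\LEA}{\ensuremath{\mathrm{LE}\text{-}\mathcal{ALC}}}
\newcommand{\LEF}{\ensuremath{\mathrm{LE}\text{-}\mathcal{FALC}}}
\newcommand{\LEW}{\ensuremath{\mathrm{LE}\text{-}\mathcal{FALC}_w}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\fold}{\mathrm{fold}}
\newcommand{\val}{\mathrm{val}}

\title{Weighted Lattice-based Description Logic:\\
NP-hardness over the {\L}ukasiewicz and Product t-norms, and a Reduction of Simple Stochastic Games to Mean-payoff Games}
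\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The description logic \LEF{} was recently proposed for reasoning about fuzzy formal contexts over Heyting algebras, together with a non-branching polynomial-time tableaux algorithm for ABoxes \cite{DM}. We ask whether this tractability survives cyclic TBoxes and non-idempotent truth degrees when the language contains the weighted meets and joins of fuzzy Formal Concept Analysis. We consider knowledge bases without modal roles, with degrees written in binary, over finite ordinal sums of the {\L}ukasiewicz and product t-norms with rational endpoints. Reasoning still requires no case distinctions, and consistency is decidable. It is polynomial for the G\"odel t-norm, but NP-hard for every other such t-norm, and NP-complete for the {\L}ukasiewicz t-norm. Over the latter, entailment in the fragment with weighted meets only is polynomial-time equivalent both to mean-payoff games and to simple stochastic games. In particular, simple stochastic games reduce in polynomial time to mean-payoff games. The same construction shows that constraint satisfaction for max-closed semilinear relations is NP-complete.
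\end{abstract}

\section{Introduction}

A description logic represents a domain by concepts, by inclusions between concepts (the TBox), and by assertions about individuals (the ABox). In lattice-based description logic, the concepts are those of Formal Concept Analysis (FCA). They form a complete lattice which need not be distributive.

Van der Berg et al.~\cite{vdB} introduced such a logic, \LEA{}, and showed that consistency of its ABoxes can be checked in polynomial time. Ding and Manoorkar \cite{DM} extended the logic and the algorithm to truth degrees in a Heyting algebra, obtaining \LEF{}. These algorithms never branch, because a join of concepts is a conjunctive condition on features. For the same reason, arbitrary crisp TBoxes without modal roles are tractable: this is the uniform word problem for lattices \cite{Cos}.

Cyclic TBoxes are left open in \cite{DM}, where it is also noted that the Heyting algebra can be replaced by more general residuated lattices. Over these, the natural operations on concepts are the infima and suprema of \emph{fuzzy} sets of concepts, which appear in B\v{e}lohl\'avek's characterization of fuzzy concept lattices \cite{Bel}. They are generated by meets, joins, and two weighting operations $\alpha\to C$ and $\alpha\otimes C$. We call the extension of \LEF{} with these operations \LEW{}. Its role-free part is the logic of fuzzy concept lattices themselves. The question of this paper is whether giving up distributivity still makes that logic tractable.

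We show that it does not, unless P${}={}$NP. Call a t-norm \emph{rational} if it is a finite ordinal sum of {\L}ukasiewicz and product t-norms with rational endpoints. For role-free knowledge bases with arbitrary TBoxes and degrees written in binary, we prove the following.
\begin{enumerate}
\item Consistency is determined by the least solution of a set of non-branching rules. It is in PSPACE for each rational t-norm, and in P for the G\"odel t-norm (Theorems \ref{thm:sc} and \ref{thm:upper}).
\item Consistency is NP-hard for every other rational t-norm. For the {\L}ukasiewicz t-norm it is NP-complete, although it has a pseudo-polynomial algorithm (Theorems \ref{thm:upper} and \ref{thm:hard}).
\item For the {\L}ukasiewicz t-norm, entailment in the fragment with only $\wedge$ and $\alpha\to$ is polynomial-time Turing equivalent both to mean-payoff games and to simple stochastic games (Theorem \ref{thm:games}).
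\end{enumerate}

Both lower bounds come from the map $(p,q)\mapsto(\max(p,q)-c,\ \min(p,q)+c)$. It is monotone and preserves the mean of $p$ and $q$, yet it acts on their difference as a non-monotone fold. Iterating it, we can read many bits from a single degree, and we can approximate an average to exponential precision.

This has two consequences outside description logic. First, Zwick and Paterson \cite{ZP} reduced mean-payoff games to simple stochastic games, and we obtain the converse (Corollary \ref{cor:games}). We are not aware of an earlier polynomial reduction in this direction. Second, Bodirsky and Mamino \cite{BM} placed tropically convex semilinear constraints in NP${}\cap{}$coNP, and left open whether this extends to all max-closed semilinear constraints. We show that the latter problem is NP-complete (Corollary \ref{cor:csp}).

The closest earlier work concerns the fragment in item 3, which is the logic of graded attribute implications. Vychodil \cite{Vyc} proved it decidable for the {\L}ukasiewicz and product t-norms. Its equivalence with mean-payoff games is a bounded variant of a result on tropical inequalities \cite{AGK}, so our contribution there is the reduction from stochastic games. Recent preprints give quasipolynomial algorithms for deterministic and for stochastic mean-payoff games \cite{OA1,OA2}; our proofs do not use them. Repeated folding is familiar from polyhedral approximation of the second-order cone \cite{BN} and from depth separations for neural networks \cite{Tel}. Representing a signal and its negation by two monotone quantities is the dual-rail technique of circuit complexity.

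\paragraph{Structure of the paper.} Section \ref{sec:prel} collects the background. Section \ref{sec:logic} defines \LEW{}, and Section \ref{sec:ex} gives examples. Section \ref{sec:alg} presents the expansion rules, their soundness and completeness, and the upper bounds. Section \ref{sec:hard} proves NP-hardness. Section \ref{sec:games} treats the join-free fragment and games, and Section \ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prel}

In this section, we fix notation and state the known facts that we use. For details on fuzzy concept lattices and on t-norms, see \cite{Bel} and \cite{Haj}, respectively.

\subsection{Fuzzy concept lattices}

Let $\mathbf{L}=(L,\wedge,\vee,\otimes,\to,0,1)$ be a complete residuated lattice. Thus $L$ is a complete lattice with bounds $0$ and $1$, $(L,\otimes,1)$ is a commutative monoid, and $\alpha\otimes\beta\le\gamma$ iff $\alpha\le\beta\to\gamma$. An \emph{$\mathbf{L}$-context} is a triple $(A,X,I)$, where $A$ and $X$ are non-empty sets of objects and features, and $I:A\times X\to L$. For $f\in L^A$ and $g\in L^X$, put
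\[
f^\uparrow(x)=\bigwedge_{a\in A}\bigl(f(a)\to I(a,x)\bigr),\qquad
g^\downarrow(a)=\bigwedge_{x\in X}\bigl(g(x)\to I(a,x)\bigr).
\]
A \emph{formal concept} is a pair $\bc=(\ext{\bc},\inte{\bc})$ with $\ext{\bc}^\uparrow=\inte{\bc}$ and $\inte{\bc}^\downarrow=\ext{\bc}$. Its components are its \emph{extension} and its \emph{intension}, and each determines the other. Formal concepts are ordered by their extensions. We use the four operations determined pointwise by
\begin{align*}
\ext{\bc\wedge\bd}&=\ext{\bc}\wedge\ext{\bd}, & \ext{\alpha\to\bc}&=\alpha\to\ext{\bc},\\
\inte{\bc\vee\bd}&=\inte{\bc}\wedge\inte{\bd}, & \inte{\alpha\otimes\bc}&=\alpha\to\inte{\bc}.
\end{align*}
The weightings are well defined, since $\alpha\to\ext{\bc}=(\alpha\otimes\inte{\bc})^\downarrow$ and $\alpha\to\inte{\bc}=(\alpha\otimes\ext{\bc})^\uparrow$. The \emph{subsumption degree} of $\bc$ in $\bd$ is
\[
S(\bc,\bd)=\bigwedge_{a\in A}\bigl(\ext{\bc}(a)\to\ext{\bd}(a)\bigr)
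=\bigwedge_{x\in X}\bigl(\inte{\bd}(x)\to\inte{\bc}(x)\bigr).
\]
Both expressions equal $\bigwedge_{a,x}\bigl((\ext{\bc}(a)\otimes\inte{\bd}(x))\to I(a,x)\bigr)$. Each of the following standard laws is immediate from one of them:
\begin{equation}\label{eq:laws}
\begin{aligned}
&S(\bc,\bd)=1\ \text{ iff }\ \bc\le\bd, && S(\bc,\bd)\otimes S(\bd,\bg)\le S(\bc,\bg),\\
&S(\bg,\bc\wedge\bd)=S(\bg,\bc)\wedge S(\bg,\bd),\quad && S(\bg,\alpha\to\bc)=\alpha\to S(\bg,\bc),\\
&S(\bc\vee\bd,\bg)=S(\bc,\bg)\wedge S(\bd,\bg), && S(\alpha\otimes\bc,\bg)=\alpha\to S(\bc,\bg).
\end{aligned}
\end{equation}
An object $a$ generates the concept $\mathbf{a}$ with intension $I(a,\cdot)$, and a feature $x$ generates the concept $\mathbf{x}$ with extension $I(\cdot,x)$. These satisfy
\begin{equation}\label{eq:gen}
S(\mathbf{a},\bc)=\ext{\bc}(a),\qquad S(\bc,\mathbf{x})=\inte{\bc}(x),\qquad S(\mathbf{a},\mathbf{x})=I(a,x).
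\end{equation}

\subsection{Rational t-norms}\label{sec:tnorm}

On $L=[0,1]$, the \emph{G\"odel}, \emph{{\L}ukasiewicz} and \emph{product} t-norms are $\min(\alpha,\beta)$, $\max(0,\alpha+\beta-1)$ and $\alpha\beta$. The {\L}ukasiewicz residuum is $\alpha\to\beta=\min(1,1-\alpha+\beta)$.

A \emph{rational t-norm} is given by finitely many non-degenerate closed subintervals of $[0,1]$, its \emph{summands}, with rational endpoints and disjoint interiors. On each summand, $\otimes$ is an affinely rescaled copy of the {\L}ukasiewicz or the product t-norm. For arguments with no common summand, it is the minimum. The G\"odel t-norm is the one without summands.

Given a summand $[\lambda,\mu]$, define $e:[0,\frac12]\to[0,1]$ by $e(0)=1$ and, for $r>0$,
\[
e(r)=\lambda+(\mu-\lambda)(1-r)\qquad\text{or}\qquad e(r)=\lambda+(\mu-\lambda)\exp(-r),
\]
for a {\L}ukasiewicz or a product summand, respectively. Then $e$ is strictly decreasing, it is continuous on $(0,\frac12]$, and
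\begin{equation}\label{eq:e}
e(r)\otimes e(r')=e(r+r')\ \text{ if } r+r'\le\tfrac12,\qquad
e(r)\to e(r')=e(r'-r)\ \text{ if } r\le r'.
\end{equation}

\subsection{Games and max-atoms}

In a \emph{mean-payoff game}, two players move a token forever along a finite graph whose edges have integer weights, written in binary. The problem MPG asks whether the maximizing player can ensure a non-negative limit-average weight from a given vertex. A \emph{max-atom system} is a finite set of inequalities $y\le\max(y_1+k_1,\dots,y_r+k_r)$ in real variables, with integer constants $k_i$ written in binary.

A \emph{simple stochastic game} is a finite graph with a winning sink and a losing sink. Every other vertex has two successors and is a \emph{max}, \emph{min} or \emph{average} vertex. The successor is chosen by the player Max, by the player Min, or by a fair coin, respectively. The \emph{value} $\val(i)$ is the probability of reaching the winning sink from $i$ under optimal play. The problem SSG asks whether $\val(i_0)>\frac12$ for a given vertex $i_0$. A game is \emph{stopping} if, under all positional strategies and from every vertex, a sink is reached with probability $1$.

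\begin{theorem}\label{thm:known}
\begin{enumerate}
\item Solvability of max-atom systems is polynomial-time equivalent to MPG \cite{MSS,BNR}.
\item MPG reduces in polynomial time to SSG \cite{ZP}.
\item SSG reduces in polynomial time to its restriction to stopping games. In a stopping game with $n$ vertices, both players have optimal positional strategies, and each value is a fraction with denominator at most $4^n$. The value of a max, min or average vertex is the maximum, minimum or mean of the values of its successors \cite{Con}.
\end{enumerate}
\end{theorem}

\section{Description logic \LEW{}}\label{sec:logic}

The logic \LEW{} extends \LEF{} by weighted concepts and graded inclusions. We only need its \emph{role-free} part, in which the incidence relation $I$ is the only relation. Lower bounds for this part also hold in the presence of modal roles. Its \emph{concepts} are
\[
C::=D\mid C\wedge C\mid C\vee C\mid \alpha\to C\mid\alpha\otimes C,
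\]
where $D$ is a primitive concept and $\alpha\in L$. We write $\top$ for $0\to D$, with $D$ arbitrary. A concept is \emph{weight-free} if it uses only $\wedge$ and $\vee$, and \emph{join-free} if it uses only $\wedge$ and $\alpha\to$.

A \emph{TBox axiom} has the form $\alpha\le(C_1\sqsubseteq C_2)$. We write $C_1\sqsubseteq C_2$ when $\alpha=1$, and $C_1\equiv C_2$ for the two opposite inclusions. An \emph{ABox term} is $a:C$, $x::C$ or $I(a,x)$, where $a$ is an object name and $x$ is a feature name. An \emph{ABox assertion} is either \emph{positive}, $\alpha\le t$, or \emph{negative}, $\alpha\not\le t$, where $t$ is an ABox term. A \emph{knowledge base} $\mathcal{K}=(\mathcal{A},\mathcal{T})$ consists of finite sets of assertions and axioms. No acyclicity is required of $\mathcal{T}$.

An \emph{interpretation} $\mathcal{M}$ consists of an $\mathbf{L}$-context and a map sending object names to objects, feature names to features, and primitive concepts to formal concepts. It extends to all concepts by the four operations above. The terms $a:C$, $x::C$ and $I(a,x)$ have the values $\ext{C^{\mathcal M}}(a^{\mathcal M})$, $\inte{C^{\mathcal M}}(x^{\mathcal M})$ and $I(a^{\mathcal M},x^{\mathcal M})$. The inclusion $C_1\sqsubseteq C_2$ has the value $S(C_1^{\mathcal M},C_2^{\mathcal M})$. A \emph{model} of $\mathcal{K}$ is an interpretation in which these values satisfy all assertions and axioms, and $\mathcal{K}$ is \emph{consistent} if it has a model. A TBox \emph{entails} an axiom if all its models satisfy the axiom.

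In complexity statements, $\mathbf{L}$ is fixed. Degrees in $[0,1]$ are rational numbers written in binary.

\section{Examples of \LEW{} knowledge bases}\label{sec:ex}

Take the {\L}ukasiewicz t-norm, and let $B$ and $C$ stand for biology papers and chemistry papers. The extension of $B\wedge(\frac12\to C)$ at a paper $a$ is $\min(\ext{B}(a),\ext{C}(a)+\frac12)$. Its full members are the papers that belong fully to biology and at least to degree $\frac12$ to chemistry. Dually, a feature fully describes $B\vee(\frac12\otimes C)$ when it fully describes biology and describes chemistry at least to degree $\frac12$.

Weights interact with cycles. Let $\alpha=1-2^{-k}$, and consider the axiom $(\alpha\to C)\sqsubseteq C$ with the assertion $1\not\le a:C$. The axiom gives $\min(1,\ext{C}(a)+2^{-k})\le\ext{C}(a)$, so this knowledge base is inconsistent. A derivation that raises the degree of $a:C$ by $2^{-k}$ at a time needs $2^k$ rounds to find the clash. This particular loop is easy to accelerate. In Section \ref{sec:hard}, a loop of the same kind searches through all assignments of a propositional formula.

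\section{Tableaux algorithm for checking consistency}\label{sec:alg}

In this section, we give a graded version of the usual algorithm for finitely presented lattices \cite{Cos}. Each concept serves as its own classifying object and classifying feature in the sense of \cite{vdB,DM}, and the resulting model is a fuzzy Dedekind--MacNeille completion \cite{Bel}.

Let $\mathcal{K}$ be a non-empty role-free knowledge base, and let $W$ be the set of its individual names and subconcepts. A \emph{tableau} is a map $\sigma:W\times W\to L$. We read the values of $a:C$, $x::C$, $I(a,x)$ and $C_1\sqsubseteq C_2$ in $\sigma$ as $\sigma(a,C)$, $\sigma(C,x)$, $\sigma(a,x)$ and $\sigma(C_1,C_2)$.

A tableau is \emph{saturated} if it satisfies all axioms and positive assertions of $\mathcal{K}$, as well as the following inequalities. Here $E,F,G$ and all displayed concepts range over $W$, and $i\in\{1,2\}$.
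\[
\begin{array}{c@{\qquad}c}
\textbf{Creation rule}&\textbf{Basic rule}\\
1\le\sigma(E,E)&\sigma(E,F)\otimes\sigma(F,G)\le\sigma(E,G)\\[2mm]
\textbf{Rules for the connectives}&\textbf{Inverse rules}\\
\sigma(E,C_1\wedge C_2)\le\sigma(E,C_i)&\sigma(E,C_1)\wedge\sigma(E,C_2)\le\sigma(E,C_1\wedge C_2)\\
\sigma(C_1\vee C_2,E)\le\sigma(C_i,E)&\sigma(C_1,E)\wedge\sigma(C_2,E)\le\sigma(C_1\vee C_2,E)\\
\alpha\otimes\sigma(E,\alpha\to C)\le\sigma(E,C)&\alpha\to\sigma(E,C)\le\sigma(E,\alpha\to C)\\
\alpha\otimes\sigma(\alpha\otimes C,E)\le\sigma(C,E)&\alpha\to\sigma(C,E)\le\sigma(\alpha\otimes C,E)
\end{array}
\]
We call all these conditions, including the axioms and positive assertions, \emph{rules}. There are polynomially many of them. A tableau has a \emph{clash} if it violates a negative assertion of $\mathcal{K}$.

Every rule bounds a single entry from below by a monotone function of the entries. Hence the pointwise meet $\sigma^*$ of all saturated tableaux is saturated. The \emph{tableaux algorithm} starts from the constant tableau $0$. As long as some rule is violated, it replaces the entry on the right of that rule by its join with the left side. The tableau always stays below $\sigma^*$, so if the algorithm stops, it has computed $\sigma^*$. It then tests for a clash.

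\begin{theorem}[Soundness and completeness]\label{thm:sc}
Over any complete residuated lattice, the following are equivalent for a non-empty role-free knowledge base $\mathcal{K}$:
\begin{enumerate}
\item $\mathcal{K}$ is consistent;
\item some saturated tableau has no clash;
\item $\sigma^*$ has no clash;
\item $\mathcal{K}$ has a model with $|W|$ objects and $|W|$ features.
\end{enumerate}
\end{theorem}

\begin{proof}
$1\Rightarrow2$. In a model, associate with each concept in $W$ its interpretation, and with each name the formal concept that its interpretation generates. By \eqref{eq:laws} and \eqref{eq:gen}, the subsumption degrees between these formal concepts form a saturated tableau without a clash.

$2\Rightarrow3$. Lowering entries preserves negative assertions.

$3\Rightarrow4$. Take the context $(W,W,\sigma^*)$, and put $\widehat E=(\sigma^*(\cdot,E),\sigma^*(E,\cdot))$ for $E\in W$. We have
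\[
\bigwedge_{F\in W}\bigl(\sigma^*(F,E)\to\sigma^*(F,G)\bigr)=\sigma^*(E,G).
\]
Indeed, $\ge$ is the basic rule, and $\le$ follows by taking $F=E$. This identity and its dual show that $\widehat E$ is a formal concept and that $S(\widehat E,\widehat G)=\sigma^*(E,G)$.

Interpret each name in $W$ by itself and each primitive concept $D\in W$ by $\widehat D$. Each rule for a connective, together with its inverse, is the defining equation of the corresponding operation on formal concepts. By induction, every concept $C\in W$ is therefore interpreted by $\widehat C$. So all terms and inclusions of $\mathcal{K}$ have the same values in this interpretation as in $\sigma^*$.

$4\Rightarrow1$ is trivial.
\end{proof}

\begin{theorem}[Upper bounds]\label{thm:upper}
Consistency of role-free knowledge bases is:
\begin{enumerate}
\item in P for the G\"odel t-norm and for each finite $\mathbf{L}$;
\item for the {\L}ukasiewicz t-norm, decidable in time polynomial in the size of $\mathcal{K}$ and in a common denominator $\Delta$ of its degrees;
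\item for the {\L}ukasiewicz t-norm, in P if all concepts are weight-free;
\item in PSPACE for each rational t-norm, and in NP if the t-norm has no product summand.
\end{enumerate}
\end{theorem}

\begin{proof}
1. For the G\"odel t-norm, the algorithm only produces $0$, $1$ and degrees occurring in $\mathcal{K}$, so each entry increases polynomially often. For finite $\mathbf{L}$, each entry increases at most $|L|$ times.

2. All entries are multiples of $1/\Delta$, so there are at most $\Delta|W|^2$ increases.

3. Without weights, the left side of each rule is a constant, an entry, or the meet or $\otimes$-product of two entries. It is thus monotone and at most each of its arguments. Knuth's generalization of Dijkstra's algorithm \cite{Knu} computes the least solution of such a system with polynomially many evaluations, by fixing the entries in decreasing order. All values are multiples of $1/\Delta$, so they have polynomial length.

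4. The operations $\wedge$, $\otimes$ and $\to$ have graphs defined by fixed quantifier-free formulas over the ordered field of reals. Hence condition 2 of Theorem \ref{thm:sc} is an existential sentence of polynomial size, which can be decided in PSPACE \cite{Can}. Without product summands the sentence is linear, so it can be decided in NP.
\end{proof}

\section{Hardness of checking consistency}\label{sec:hard}

In this section, we prove that the dependence on $\Delta$ in Theorem \ref{thm:upper} cannot be removed unless P${}={}$NP. We first describe a computation on real numbers. We then show that a TBox can force it to take place in an arbitrary fuzzy concept lattice.

\subsection{Folding}

For real numbers $c,p,q$, let
\[
\fold_c(p,q)=\bigl(\max(p,q)-c,\ \min(p,q)+c\bigr).
\]
Both components are monotone in $p$ and $q$, and
\begin{equation}\label{eq:fold}
\fold_c(m+s,\ m-s)=(m+s',\ m-s'),\qquad\text{where } s'=|s|-c.
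\end{equation}

Let $\varphi$ be a formula in conjunctive normal form with variables $z_1,\dots,z_n$, where $n\ge1$, and without empty clauses. Let $c_0,\dots,c_{n+2}$ be positive reals with $c_{i+1}\ge4c_i$. For a real number $m$, define
\[
s_{n+2}=m,\qquad s_i=|s_{i+1}|-c_i\quad(i=n+1,\dots,1).
\]
By \eqref{eq:fold}, the pairs $(m+s_i,m-s_i)$ arise from $(2m,0)$ by successive folds. The \emph{signal} of the literal $z_i$ is $s_i$, and that of $\neg z_i$ is $-s_i$. For a clause $\kappa$, let $s_\kappa$ be the largest signal of its literals.

\begin{lemma}\label{lem:fold}
\begin{enumerate}
\item If, for some $m$, we have $s_\kappa>0$ for all clauses $\kappa$, then $\varphi$ is satisfiable.
\item If $\varphi$ is satisfiable, then there is an $m$ with $2c_{n+1}<2m\le c_{n+2}$ such that $s_\kappa\ge c_0$ for all clauses $\kappa$. This $m$ is an integer if all $c_i$ are.
\item If $m\ge c_{n+1}$, then $|s_i|\le m-c_0$ for $1\le i\le n+1$.
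\end{enumerate}
\end{lemma}

\begin{proof}
1. Make $z_i$ true iff $s_i>0$. Every literal with a positive signal is then true.

2. Fix a satisfying assignment. Let $\varepsilon_i=1$ if $z_i$ is true, and $\varepsilon_i=-1$ otherwise. Put $t_1=c_0$ and $t_{i+1}=c_i+\varepsilon_it_i$ for $1\le i\le n$. By induction, $c_0\le t_i\le c_i/2$, since
\[
t_{i+1}\in[c_i/2,\ 3c_i/2]\subseteq[c_0,\ c_{i+1}/2].
\]
Let $m=c_{n+1}+t_{n+1}$. Then $2c_{n+1}<2m\le3c_{n+1}\le c_{n+2}$ and $s_{n+1}=t_{n+1}$. Downward induction gives $s_i=t_{i+1}-c_i=\varepsilon_it_i$ for $i\le n$. So every true literal has signal at least $c_0$.

3. We have $s_{n+1}=m-c_{n+1}\in[0,m-c_0]$. For $i\le n$, use $|s_i|\le\max(|s_{i+1}|,c_i)$ and $c_i\le c_{n+1}-c_0\le m-c_0$.
\end{proof}

\subsection{The reduction}

Fix a rational t-norm with a summand $[\lambda,\mu]$, and let $e$ be as in Section \ref{sec:tnorm}. The extension of a join is in general larger than the pointwise maximum of the extensions, so we cannot evaluate folds object by object. Instead, we measure each concept against two fixed concepts. One measurement controls meets, and the other controls joins.

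\begin{definition}\label{def:lies}
Let $\bv,\bu$ be formal concepts with $S(\bv,\bu)=e(2m)$, where $0<2m\le\frac12$. A formal concept $\bc$ \emph{lies at} $r\in[0,2m]$ if
\[
S(\bv,\bc)\ge e(2m-r)\qquad\text{and}\qquad S(\bc,\bu)\ge e(r).
\]
\end{definition}

\begin{lemma}\label{lem:lies}
The concept $\bv$ lies at $2m$, and $\bu$ lies at $0$. If $\bc$ lies at $r$ and $\bd$ lies at $r'$, then:
\begin{enumerate}
\item $\bc\wedge\bd$ lies at $\min(r,r')$, and $\bc\vee\bd$ lies at $\max(r,r')$;
\item $e(t)\otimes\bc$ lies at $r-t$ for $0\le t\le r$, and $e(t)\to\bc$ lies at $r+t$ for $0\le t\le 2m-r$;
\item $\bc\le\bd$ implies $r\le r'$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first sentence follows from $e(0)=1$. We use \eqref{eq:laws} and \eqref{eq:e} throughout. In particular, $S$ is antitone in its first argument and monotone in its second.

1. Suppose $r\le r'$. Then
\begin{align*}
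S(\bv,\bc\wedge\bd)&=S(\bv,\bc)\wedge S(\bv,\bd)\ge e(2m-r), & S(\bc\wedge\bd,\bu)&\ge S(\bc,\bu)\ge e(r),\\
S(\bc\vee\bd,\bu)&=S(\bc,\bu)\wedge S(\bd,\bu)\ge e(r'), & S(\bv,\bc\vee\bd)&\ge S(\bv,\bd)\ge e(2m-r').
\end{align*}

2. Let $\bg=e(t)\otimes\bc$. Then $S(\bg,\bu)=e(t)\to S(\bc,\bu)\ge e(r-t)$. From $1=S(\bg,\bg)=e(t)\to S(\bc,\bg)$ we get $S(\bc,\bg)\ge e(t)$. Hence $S(\bv,\bg)\ge e(2m-r)\otimes e(t)=e(2m-r+t)$.

Now let $\bg=e(t)\to\bc$. Then $S(\bv,\bg)=e(t)\to S(\bv,\bc)\ge e(2m-r-t)$. As before, $S(\bg,\bc)\ge e(t)$, and so $S(\bg,\bu)\ge e(r+t)$.

3. If $\bc\le\bd$ and $r>r'$, then
\[
e(2m)=S(\bv,\bu)\ge S(\bv,\bc)\otimes S(\bd,\bu)\ge e(2m-r+r')>e(2m),
\]
which is a contradiction.
\end{proof}

\begin{theorem}[Hardness]\label{thm:hard}
For every rational t-norm other than the G\"odel t-norm, consistency of role-free \LEW{} knowledge bases with degrees in binary is NP-hard. It is NP-complete if the t-norm has no product summand, and in particular for the {\L}ukasiewicz t-norm.
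\end{theorem}

\begin{proof}
The upper bound is in Theorem \ref{thm:upper}. For the lower bound, let $\varphi$ be as above. For $0\le i\le n+2$, put
\[
\alpha_i=\mu-(\mu-\lambda)\,4^{\,i-n-3}.
\]
These are rationals with $O(n)$ bits. We have $\alpha_i=e(c_i)$, where $c_i=4^{\,i-n-3}$ for a {\L}ukasiewicz summand and $c_i=-\ln(1-4^{\,i-n-3})$ for a product summand. In both cases $c_{n+2}<\frac12$ and $c_{i+1}\ge4c_i$. For the product, the latter holds because $y\mapsto-\ln(1-y)$ is convex and vanishes at $0$.

We use primitive concepts $P_i,Q_i$ for $1\le i\le n+2$, and write $V=P_{n+2}$ and $U=Q_{n+2}$. For literals, put $[z_i]=P_i$ and $[\neg z_i]=Q_i$, and let $\bar\ell$ be the literal opposite to $\ell$. The TBox of $\mathcal{K}_\varphi$ consists of
\begin{gather}
P_i\equiv\alpha_i\otimes(P_{i+1}\vee Q_{i+1}),\qquad Q_i\equiv\alpha_i\to(P_{i+1}\wedge Q_{i+1})\qquad(1\le i\le n+1),\label{ax:fold}\\
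\Bigl(\alpha_0\to\bigwedge_{\ell\in\kappa}[\bar\ell]\Bigr)\sqsubseteq\bigvee_{\ell\in\kappa}[\ell]\qquad(\kappa\text{ a clause of }\varphi),\label{ax:clause}\\
\alpha_{n+2}\le(V\sqsubseteq U).\label{ax:bound}
\end{gather}
Its ABox is $\{1\le a:V,\ \ \beta\not\le a:U\}$, where $\beta=\alpha_{n+1}\otimes\alpha_{n+1}=e(2c_{n+1})$. This knowledge base is computable in polynomial time. We show that it is consistent iff $\varphi$ is satisfiable.

\smallskip
Suppose that $\mathcal{K}_\varphi$ has a model, and let $\bv,\bu$ interpret $V,U$. By \eqref{ax:bound} and the ABox,
\[
e(c_{n+2})\le S(\bv,\bu)\le\ext{\bv}(a)\to\ext{\bu}(a)=\ext{\bu}(a)<e(2c_{n+1}).
\]
By continuity, $S(\bv,\bu)=e(2m)$ for some $m$ with $2c_{n+1}<2m\le c_{n+2}$. Form the numbers $s_i$ from this $m$.

We claim that $P_i$ lies at $m+s_i$ and $Q_i$ lies at $m-s_i$. For $i=n+2$, this is the first sentence of Lemma \ref{lem:lies}. If it holds for $i+1$, then $P_{i+1}\vee Q_{i+1}$ lies at $m+|s_{i+1}|$, and $P_{i+1}\wedge Q_{i+1}$ lies at $m-|s_{i+1}|$. Since $c_i\le m$, Lemma \ref{lem:lies}(2) applies with $t=c_i$, and \eqref{ax:fold} gives the claim for $i$.

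For a clause $\kappa$, the join in \eqref{ax:clause} therefore lies at $m+s_\kappa$, and the meet lies at $m-s_\kappa$. By Lemma \ref{lem:fold}(3), $m-s_\kappa+c_0\le2m$, so the left side of \eqref{ax:clause} lies at $m-s_\kappa+c_0$. Lemma \ref{lem:lies}(3) now gives $2s_\kappa\ge c_0>0$. By Lemma \ref{lem:fold}(1), $\varphi$ is satisfiable.

\smallskip
Conversely, suppose that $\varphi$ is satisfiable, and take $m$ from Lemma \ref{lem:fold}(2). Consider the context with one object $a$, one feature $x$, and $I(a,x)=e(2m)$. By \eqref{eq:e}, the pair $\langle r\rangle=(e(2m-r),e(r))$ is a formal concept for each $r\in[0,2m]$. These concepts are ordered like their indices. Moreover,
\[
e(t)\otimes\langle r\rangle=\langle r-t\rangle\qquad\text{and}\qquad e(t)\to\langle r\rangle=\langle r+t\rangle,
\]
whenever the index on the right is in $[0,2m]$.

Interpret $P_i$ by $\langle m+s_i\rangle$ and $Q_i$ by $\langle m-s_i\rangle$. By Lemma \ref{lem:fold}(3), all indices that occur are in $[0,2m]$. The axioms \eqref{ax:fold} hold by \eqref{eq:fold}. The axioms \eqref{ax:clause} hold because $m-s_\kappa+c_0\le m+s_\kappa$. Finally, $V$ has extension $1$, and $U$ has extension $e(2m)\in[\alpha_{n+2},\beta)$. So \eqref{ax:bound} and the ABox hold as well.
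\end{proof}

\begin{remark}
The proof also shows that the TBox of $\mathcal{K}_\varphi$ entails $\beta\le(V\sqsubseteq U)$ iff $\varphi$ is unsatisfiable. Hence entailment is coNP-hard for the same t-norms.
\end{remark}

\subsection{Max-closed constraints}

A relation on $\mathbb{Q}$ is \emph{semilinear} if it is a Boolean combination of linear inequalities with rational coefficients. It is \emph{max-closed} if it is closed under componentwise maximum. The four relations in the next statement have both properties.

\begin{corollary}\label{cor:csp}
It is NP-complete to decide whether a finite set of constraints of the forms
\[
y\le y'+y'',\qquad y\le\max(y',y''),\qquad y\le1,\qquad y\le-1
\]
has a solution in $\mathbb{Q}$.
\end{corollary}

\begin{proof}
For membership in NP, guess an argument of each maximum and solve the resulting linear program.

For hardness, let $\varphi$ be as above and put $c_i=4^i$. We use variables $p_i,q_i$ for $1\le i\le n+2$, and a variable $w_\kappa$ for each clause. Write $[z_i]=p_i$ and $[\neg z_i]=q_i$. Impose $q_{n+2}\le0$ and, for $1\le i\le n+1$ and all clauses $\kappa$,
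\begin{gather*}
p_i\le\max(p_{i+1},q_{i+1})-c_i,\qquad q_i\le p_{i+1}+c_i,\qquad q_i\le q_{i+1}+c_i,\\
w_\kappa\le\max_{\ell\in\kappa}\,[\ell],\qquad p_{n+2}\le w_\kappa+w_\kappa-1.
\end{gather*}
Given a solution, let $m=p_{n+2}/2$. Monotonicity of folding gives $p_i\le m+s_i$ and $q_i\le m-s_i$. Hence $2m\le2(m+s_\kappa)-1$ for each $\kappa$, and $\varphi$ is satisfiable by Lemma \ref{lem:fold}(1). Conversely, if $\varphi$ is satisfiable, the integer $m$ of Lemma \ref{lem:fold}(2) gives the solution $p_i=m+s_i$, $q_i=m-s_i$, $w_\kappa=m+s_\kappa$.

It remains to use only the four given forms. Every integer constant $k$ occurs on a right side, so it can be replaced by a variable constrained to be at most $k$. This constraint is expressed from $y\le1$ and $y\le-1$ with $O(\log(|k|+2))$ additions, following the binary expansion of $|k|$. Nested expressions are split using fresh variables.
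\end{proof}

\section{The join-free fragment and games}\label{sec:games}

In this section, $\otimes$ is the {\L}ukasiewicz t-norm and all concepts are join-free. A \emph{valuation} is a map $v$ from primitive concepts to $[0,1]$, extended by $v(C_1\wedge C_2)=\min(v(C_1),v(C_2))$ and $v(\alpha\to C)=\alpha\to v(C)$. It \emph{satisfies} $\alpha\le(C_1\sqsubseteq C_2)$ if $v(C_1)\le v(\alpha\to C_2)$. We abbreviate $(1-d)\to C$ to $C+d$, so that
\[
v(C+d)=\min(1,\,v(C)+d).
\]

\begin{lemma}\label{lem:valuation}
A join-free TBox $\mathcal{T}$ entails a join-free axiom iff every valuation that satisfies $\mathcal{T}$ satisfies the axiom.
\end{lemma}

\begin{proof}
Each object $a$ of an interpretation $\mathcal{M}$ gives a valuation $C\mapsto\ext{C^{\mathcal M}}(a)$. An axiom holds in $\mathcal{M}$ iff all these valuations satisfy it. Conversely, consider the context with one object, one feature and $I=0$. Every degree $\gamma$ is an extension there, since $(\gamma\to0)\to0=\gamma$. So every valuation is the only valuation of some interpretation.
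\end{proof}

\begin{lemma}\label{lem:atoms}
Join-free entailment is polynomial-time Turing reducible to solvability of max-atom systems.
\end{lemma}

\begin{proof}
Replacing $\alpha\le(C_1\sqsubseteq C_2)$ by $C_1\sqsubseteq(\alpha\to C_2)$, we may assume that all axioms have degree $1$. Let $\Delta$ be the product of the denominators in the input. Take a variable $o$, and a variable $y_D$ for each primitive concept $D$ in the input. A real assignment with $o\le y_D\le o+\Delta$ for all $D$ represents the valuation given by $y_D=o+\Delta(1-v(D))$.

The number $M_C=o+\Delta(1-v(C))$ satisfies
\[
M_{C_1\wedge C_2}=\max(M_{C_1},M_{C_2}),\qquad M_{C+d}=\max(o,\ M_C-\Delta d).
\]
So $M_C$ is a maximum of linearly many \emph{terms}, each a variable plus an integer. An axiom $C_1\sqsubseteq C_2$ says that every term of $M_{C_2}$ is at most $M_{C_1}$. Thus the valuations satisfying $\mathcal{T}$ are represented by the solutions of a max-atom system $\Gamma$.

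By Lemma \ref{lem:valuation}, $\mathcal{T}$ fails to entail $C\sqsubseteq C'$ iff $\Gamma\cup\{M_C<\tau\}$ is solvable for some term $\tau$ of $M_{C'}$. Given such a solution, let $\theta$ be the value of the variable in $\tau$, and replace every value $y$ by $\lfloor y-\theta\rfloor$. This map is monotone and commutes with adding integers, so it preserves $\Gamma$. It turns $M_C<\tau$ into $M_C+1\le\tau$. It therefore suffices to test the max-atom systems $\Gamma\cup\{M_C+1\le\tau\}$, with the last inequality written term by term.
\end{proof}

The next lemma is the main step. Its TBox replaces each coin toss by a sequence of folds.

\begin{lemma}\label{lem:ssg}
SSG reduces in polynomial time to join-free entailment.
\end{lemma}

\begin{proof}
By Theorem \ref{thm:known}(3), we may start from a stopping game with $n$ vertices and a vertex $i_0$. Put
\[
h=4n+2,\qquad d_t=2^{-t-2}\quad(0\le t\le h),\qquad \theta=\tfrac12+\tfrac18\,4^{-n}.
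\]
Let $p_0,q_0\in[\frac14,\frac34]$ have mean $m$, and put $(p_t,q_t)=\fold_{d_t}(p_{t-1},q_{t-1})$ for $1\le t\le h$. We have $|p_0-m|\le d_0$, and $|s|\le2d_t$ implies $\bigl||s|-d_t\bigr|\le d_t$. So \eqref{eq:fold} gives
\begin{equation}\label{eq:avg}
|p_t-m|=|q_t-m|\le d_t,\qquad\text{and in particular } p_t,q_t\in[0,1].
\end{equation}

The TBox $\mathcal{T}$ has a primitive concept $Y_i$ for each vertex $i$. Its axioms are as follows, where $j$ and $k$ denote the successors of $i$.
\begin{itemize}
\item For every vertex $i$: \ $\frac14\le(\top\sqsubseteq Y_i)$.
\item For the winning sink $i$: \ $\frac34\le(\top\sqsubseteq Y_i)$.
\item For a max vertex $i$: \ $Y_j\sqsubseteq Y_i$ and $Y_k\sqsubseteq Y_i$.
\item For a min vertex $i$: \ $Y_j\wedge Y_k\sqsubseteq Y_i$.
\item For an average vertex $i$, write $P_0=Y_j$ and $Q_0=Y_k$, and take primitive concepts $P_t,Q_t$ for $1\le t\le h$, used for this vertex only. The axioms are $P_h\sqsubseteq Y_i+d_h$ and, for $1\le t\le h$,
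\[
P_{t-1}\sqsubseteq P_t+d_t,\qquad Q_{t-1}\sqsubseteq P_t+d_t,\qquad (P_{t-1}\wedge Q_{t-1})+d_t\sqsubseteq Q_t.
\]
\end{itemize}
This TBox is computable in polynomial time. We claim that it entails $\theta\le(\top\sqsubseteq Y_{i_0})$ iff $\val(i_0)>\frac12$. By Lemma \ref{lem:valuation}, the entailment means that $v(Y_{i_0})\ge\theta$ for every valuation $v$ satisfying $\mathcal{T}$.

\smallskip
Suppose that $\val(i_0)\le\frac12$. Put $v(Y_i)=\frac14+\frac12\val(i)$. For an average vertex $i$, put $v(P_t)=p_t$ and $v(Q_t)=q_t$, starting the folds from $(v(Y_j),v(Y_k))$. The mean of this pair is $v(Y_i)$. By \eqref{eq:avg}, $v$ takes values in $[0,1]$ and satisfies $P_h\sqsubseteq Y_i+d_h$. The other axioms hold by the definition of $\fold$ and by Theorem \ref{thm:known}(3). Since $v(Y_{i_0})\le\frac12<\theta$, the entailment fails.

\smallskip
Suppose now that $\val(i_0)>\frac12$. The bound on denominators gives $\val(i_0)\ge\frac12+\frac12\,4^{-n}$. Let $v$ satisfy $\mathcal{T}$, and put $u_i=\min(v(Y_i),\frac34)$. Then $u_i\in[\frac14,\frac34]$ for all $i$, and $u_i=\frac34$ at the winning sink. Moreover, $u_i\ge\max(u_j,u_k)$ at max vertices, and $u_i\ge\min(u_j,u_k)$ at min vertices.

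At an average vertex, start the folds from $(p_0,q_0)=(u_j,u_k)$. Then $v(P_0)\ge p_0$ and $v(Q_0)\ge q_0$, and by induction
\begin{align*}
v(P_t)&\ge\max\bigl(v(P_{t-1}),v(Q_{t-1})\bigr)-d_t\ \ge\ p_t,\\
v(Q_t)&\ge\min\Bigl(1,\ \min\bigl(v(P_{t-1}),v(Q_{t-1})\bigr)+d_t\Bigr)\ \ge\ \min(1,q_t)=q_t.
\end{align*}
Hence $v(Y_i)\ge p_h-d_h\ge\frac12(u_j+u_k)-2d_h$ by \eqref{eq:avg}. The right side is below $\frac34$, so
\[
u_i\ge\tfrac12(u_j+u_k)-2d_h.
\]

Let Max follow an optimal positional strategy, and let Min always move to a fixed successor with least $u$. In the resulting Markov chain, each step increases the expected value of $u$ by at most $2d_h$. The game is stopping, so from every vertex a sink is reached within $n$ steps with probability at least $2^{-n}$. The expected number of steps is therefore at most $n2^n\le4^n$.

From $i_0$, the winning sink is reached with probability at least $\val(i_0)$. So the expected value of $u$ at the final sink is at least $\frac14+\frac12\val(i_0)$. Since $2d_h\cdot4^n=\frac18\,4^{-n}$, we obtain
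\[
v(Y_{i_0})\ \ge\ u_{i_0}\ \ge\ \tfrac14+\tfrac12\val(i_0)-2d_h\cdot4^n\ \ge\ \tfrac12+\tfrac14\,4^{-n}-\tfrac18\,4^{-n}\ =\ \theta.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:games}
The following problems are equivalent under polynomial-time Turing reductions:
\begin{enumerate}
\item role-free, join-free entailment over the {\L}ukasiewicz t-norm, with degrees in binary;
\item MPG;
\item SSG.
\end{enumerate}
\end{theorem}

\begin{proof}
The first problem reduces to the second by Lemma \ref{lem:atoms} and Theorem \ref{thm:known}(1). The second reduces to the third by Theorem \ref{thm:known}(2). The third reduces to the first by Lemma \ref{lem:ssg}.
\end{proof}

\begin{corollary}\label{cor:games}
Simple stochastic games reduce in polynomial time to mean-payoff games with weights in binary. In particular, SSG is in P iff MPG is in P.
\end{corollary}

\begin{remark}
The weights produced by the reduction are exponential in the size of the stochastic game. The pseudo-polynomial algorithm for mean-payoff games \cite{ZP} therefore does not give a polynomial algorithm for SSG.
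\end{remark}

\section{Conclusions and future directions}\label{sec:concl}

The absence of branching does not by itself make fuzzy lattice-based reasoning tractable. Over the {\L}ukasiewicz t-norm, with binary degrees and arbitrary role-free TBoxes, we found three levels. Without weights, consistency is polynomial. With weighted meets only, entailment is equivalent to mean-payoff games and to simple stochastic games. With weighted meets and joins, consistency is NP-complete. Several questions remain.

\smallskip
\noindent\textit{Modal roles.}\quad
Our upper bounds concern role-free knowledge bases only. It would be useful to know whether they persist when modal operators occur in the ABox and the TBox stays role-free.

\smallskip
\noindent\textit{The product t-norm.}\quad
Here we have shown that role-free consistency is NP-hard and in PSPACE, and we do not know whether it is in NP. Repeated use of the basic rule can produce degrees with exponentially many digits.

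\smallskip
\noindent\textit{Intermediate fragments.}\quad
The proof of Theorem \ref{thm:hard} uses all four constructors. We leave open the exact complexity of the fragments with three of them, and of the fragment with $\wedge$ and $\alpha\otimes$.

\begin{thebibliography}{99}\small

\bibitem{AGK} X.~Allamigeon, S.~Gaubert, R.~D.~Katz. Tropical polar cones, hypergraph transversals, and mean payoff games. \emph{Linear Algebra and its Applications} 435 (2011).

\bibitem{Bel} R.~B\v{e}lohl\'avek. Concept lattices and order in fuzzy logic. \emph{Annals of Pure and Applied Logic} 128 (2004).

\bibitem{BN} A.~Ben-Tal, A.~Nemirovski. On polyhedral approximations of the second-order cone. \emph{Mathematics of Operations Research} 26 (2001).

\bibitem{vdB} I.~van der Berg, A.~De Domenico, G.~Greco, K.~B.~Manoorkar, A.~Palmigiano, M.~Panettiere. Non-distributive description logic. arXiv:2307.09561 (2023).

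\bibitem{BNR} M.~Bezem, R.~Nieuwenhuis, E.~Rodr\'iguez-Carbonell. Hard problems in max-algebra, control theory, hypergraphs and other areas. \emph{Information Processing Letters} 110 (2010).

\bibitem{BM} M.~Bodirsky, M.~Mamino. Tropically convex constraint satisfaction. \emph{Theory of Computing Systems} 62 (2018).

\bibitem{Can} J.~Canny. Some algebraic and geometric computations in PSPACE. In \emph{Proceedings of STOC} (1988).

\bibitem{Con} A.~Condon. The complexity of stochastic games. \emph{Information and Computation} 96 (1992).

\bibitem{Cos} S.~S.~Cosmadakis. The word and generator problems for lattices. \emph{Information and Computation} 77 (1988).

\bibitem{DM} Y.~Ding, K.~Manoorkar. Fuzzy lattice-based description logic. In \emph{Proceedings of LSFA 2024}; arXiv:2506.05833 (2025).

\bibitem{Haj} P.~H\'ajek. \emph{Metamathematics of Fuzzy Logic}. Kluwer (1998).

\bibitem{Knu} D.~E.~Knuth. A generalization of Dijkstra's algorithm. \emph{Information Processing Letters} 6 (1977).

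\bibitem{MSS} R.~H.~M\"ohring, M.~Skutella, F.~Stork. Scheduling with AND/OR precedence constraints. \emph{SIAM Journal on Computing} 33 (2004).

\bibitem{OA1} OpenAI. Deterministic quasipolynomial-time mean-payoff games. Preprint, github.com/openai/math (September 2026).

\bibitem{OA2} OpenAI. Turn-based stochastic mean-payoff games in deterministic quasipolynomial time. Preprint, github.com/openai/math (October 2026).

\bibitem{Tel} M.~Telgarsky. Benefits of depth in neural networks. In \emph{Proceedings of COLT} (2016).

\bibitem{Vyc} V.~Vychodil. Rational fuzzy attribute logic. arXiv:1502.07326 (2015).

\bibitem{ZP} U.~Zwick, M.~Paterson. The complexity of mean payoff games on graphs. \emph{Theoretical Computer Science} 158 (1996).

\end{thebibliography}
\end{document}
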